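# The Average-Case Complexity of Aggregation in Plate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference in a fixed plate model when the evidence is a complete data set generated by that model. Under a short integer solution assumption, we classify all efficiently computable aggregation functions with finitely many rational values. Either every model that uses the function has polynomial-time inference, or some model with three plates has marginals that cannot even be estimated to within 1/3. For the mean and for majority, hardness follows from worst-case lattice problems. For existential aggregation, the same hardness appears when one plate is logarithmic in the size of another, and disappears above that scale.

## 1 Introduction

Plates describe a large Bayesian network by repeating a small one. In ordinary use, the modeler marks some nodes as observed, supplies all of their groundings, and asks for the posterior distribution of the rest. When an arc leaves a plate, the child has many parents, and an *aggregation function* must combine them. Common choices are the existential quantifier, Noisy-Or, majority and the mean.

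Cozman and Mauá [1] showed that inference is #P-hard already for a fixed model without aggregation. They then studied existential aggregation, warned that the choice of function may govern complexity, and left restricted families of functions for future work. Their results, like later ones [2, 3, 4], concern the worst case: the hard instances use adversarial inputs or exact values of tiny probabilities. This leaves open whether a model can be hard on its own data.

Two lines of work suggest that it might not be. First, quantifiers can be eliminated on large random structures [5], and so can many aggregation functions, including the mean [6, 7]. These results concern queries of bounded size. Second, in block models the hidden classes can be recovered from typical data [8], and the posterior concentrates on equivalent configurations [9]. These results concern hidden variables with one argument, without aggregation.

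In this paper we determine which aggregation functions make typical data hard. Call a function *flat* if it is essentially constant across the usual fluctuations of a binomial count.

- Every function that is not flat gives a fixed model that is hard on its own data, under a short integer solution assumption (Section 3). For the mean and for majority, worst-case hardness of lattice problems suffices.
- Flat functions with stable rational values give polynomial-time posterior sampling in every model, with hidden variables of any arity, when domain sizes are polynomially related (Section 4).
- For the enhanced plate models of [1], the boundary lies where the smallest domain is logarithmic in the largest (Section 5).

## 2 Plates and aggregation functions

A model has $k$ plates. Plate $i$ has its own logical variable and a finite domain $D_i$. We write $n$ and $N$ for the smallest and largest domain sizes. The model is fixed, and sizes are given in unary.

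A *parvariable* has a finite set of values and a scope $I\subseteq[k]$. It has one grounding for each choice of individuals from the plates in $I$. The parvariables form an acyclic graph with two kinds of nodes.

- An *ordinary node* has parents with scopes inside its own, and a table of rational probabilities.
- An *aggregation node* is binary, and has one binary parent whose scope adds a single plate $i$. If $j$ of the $m=|D_i|$ ground parents are true, the child is true with probability $f_m(j)$.

The family $f=(f_m)$ is the aggregation function. We require only that $f_m(j)$ be computable to $b$ bits in time polynomial in $m+b$. Classic plate models have no aggregation nodes. *Enhanced* plate models have binary parvariables and use $f_m(j)=[j>0]$; a quantified expression abbreviates a chain of hidden nodes.

A quantity is *negligible* if it decays faster than every inverse polynomial. Put $\Lambda=\sqrt{m\ln m}$, and define the *window*
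$$W_m(p,C)=\{j: |j-pm|\le C\Lambda\}.$$
By Hoeffding's inequality, a binomial count with parameters $m,p$ leaves this window with probability at most $2m^{-2C^2}$.

The function $f$ is **flat** if, for every rational $p\in(0,1)$ and every $C$, the difference between the maximum and the minimum of $f_m$ on $W_m(p,C)$ is negligible. It is **steady** if, for every rational $p\in[0,1]$, the value $f_m(\lfloor pm\rfloor)$ is within negligible distance of a finite set of rationals that depends only on $p$.

Quantifiers, Noisy-Or with a rational parameter, and the threshold $[j\ge m/\sqrt2]$ are flat and steady. The mean $j/m$, majority and parity are not flat.

Let $X$ list all groundings, and let $Y$ list all groundings of the observed parvariables. Both are drawn from the model. A randomized algorithm receives $Y$ and the sizes. We use a strong task for upper bounds and a weak one for lower bounds.

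- *Full inference with error $\delta$.* Output $\hat X$ such that $(\hat X,Y)$ is within total variation $\delta$ of $(X,Y)$. Also output the probability of the evidence to relative error $\delta$, with probability at least $1-\delta$.
- *Rough inference.* Given an assignment $Q$ to one grounding, output $\mathbb P(Q\mid Y)$ to within $1/3$. For each $Q$, this may fail with probability $1/N$ over the data and the coins.

A model is **tractable** if, for every $c$, full inference with negligible error takes polynomial time on sizes with $N\le n^c$. It is **hard** if, for some $c$, no polynomial-time algorithm performs rough inference on all large sizes with $N\le n^c$. Repeated sampling shows that a tractable model is not hard.

Our lower bounds use the *short integer solution* problem (SIS) [10]: given a uniform $H\in\mathbb Z_d^{\kappa\times m}$, find a nonzero $e\in\{-1,0,1\}^m$ with $He\equiv0\pmod d$.

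**Fact 1** (Ajtai [10], with the parameters of [11]). *Let $m=\kappa^2$, and let $d$ be a prime in $[m,2m]$. Suppose a polynomial-time algorithm solves SIS with inverse-polynomial probability. Then a randomized polynomial-time algorithm approximates the shortest independent vectors problem (SIVP) within a polynomial factor on every lattice.*

To cover all aggregation functions, we also need small moduli.

**Assumption 1.** *For some $\varepsilon\in(0,1)$, polynomial-size circuits solve SIS with only negligible probability in both of the following settings.*

*(a) The modulus $d=d(m)$ lies in $[4,2m]$, and $\kappa=\lceil m^{1-\varepsilon}\rceil$.*

*(b) The modulus is 2 or 3, $\kappa=\lceil\alpha m\rceil$ for any constant $\alpha\in(0,1)$, and $e$ must have at most $\varepsilon\kappa$ nonzero entries.*

Part (a) says that Ajtai's hash function resists collisions at mild compression. Part (b) says that light codewords of random linear codes are hard to find; its binary case is studied in [12]. For small moduli these are conjectures, and Fact 1 does not apply.

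**Theorem 1.** *Under Assumption 1, let $f$ take finitely many values, all rational. If $f$ is flat, every plate model that aggregates with $f$ is tractable. Otherwise some model with three plates and one aggregation node, using $f$, is hard.*

Such a function is steady, so this follows from Theorems 2 and 4 below. Both also apply to functions with infinitely many values.

## 3 The complexity of aggregation that is not flat

Suppose $f$ is not flat. Then there are a rational $p\in(0,1)$, constants $a$ and $C_0\ge5$, and an infinite set $M$ such that, for every $m\in M$,
$$|f_m(j+1)-f_m(j)|\ge m^{-a}\quad\text{for some } j,j+1\in W_m(p,C_0).\tag{1}$$
We show that this single step lets a model reveal a count, either exactly or modulo some integer.

Let $C\ge C_0$ and $b\ge a+2$. Call an integer $\Delta\in[1,4\Lambda]$ a *period* if $|f_m(j+\Delta)-f_m(j)|\le m^{-b}$ whenever $j,j+\Delta\in W_m(p,C)$. Let $d_{C,b}(m)$ be the greatest common divisor of the periods, or 0 if there are none. Congruence modulo 0 means equality. The next lemma adapts the theorem of Fine and Wilf [13].

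**Lemma 1.** *Let $m\in M$ be large and $d=d_{C,b}(m)$. The values of $f_m$ at points of $W_m(p,C)$ that are congruent modulo $d$ differ by at most $m^{1-b}$. In particular, $d\ne1$.*

*Proof.* Join two points of the window when their difference is a period. Suppose points congruent modulo some $g\le4\Lambda$ are connected, and let $\Delta$ be a period. On an interval of $g+\Delta$ points of the window, step by $+g$ when possible and by $-\Delta$ otherwise. This is rotation by $g$ modulo $g+\Delta$, and its orbits are the classes modulo $\gcd(g,\Delta)$. Every point of the window is connected to this interval, so those classes are connected.

By induction the classes modulo $d$ are connected, by paths of at most $m$ edges. This gives the bound, and (1) excludes $d=1$. □

Next we turn rough marginals into short solutions. It is standard that inverting a compressing hash function yields collisions; see [14] for Ajtai's function. Marginals, however, may say nothing while there are many preimages. We therefore add equations until the posterior first concentrates.

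Consider a model with a plate of *rows* and a plate of $m$ *columns*. Its other sizes are determined by $m$, with $m^3\le N\le m^{O(1)}$. We call it a *counting model* if its data have the following form.

- Observed side information $V$ does not involve the rows, and determines a set $J$ of columns.
- A secret $s\in\{0,1\}^J$ lists the groundings on $J$ of a hidden parvariable.
- Each row $x$ has an observed vector $A_x\in\{-1,0,1\}^m$. All entries are independent of each other and of $(V,s)$.
- Each row has an observed output $O_x$. It is drawn independently from an efficiently samplable law that depends only on $V$ and on
$$t_x=\sum_{y\in J}A_x(y)s(y)+|\{y\in J:A_x(y)=-1\}|\in\{0,\dots,|J|\}.$$

Write $Y_r$ for the data with $r$ rows.

**Lemma 2.** *Let $d=d(m)\neq1$ and $r_0\le m$. In a counting model, let the entries of $A_x$ be uniform on $\{0,1\}$, or uniform on $\{-1,0,1\}$ with $d=3$. Suppose that:*

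*(i) $t_x\bmod d$ can be decoded from $(V,O_x)$ with error probability $O(m^{-5})$;*

*(ii) every estimator recovers $s$ from $Y_{r_0}$ with probability $o(1)$;*

*(iii) $s$ has at most $\lambda$ ones, except with exponentially small probability.*

*Then rough inference with $r_0$ to $2m$ rows lets us do the following in polynomial time, with probability $\Omega(m^{-2})$. Given random $A_1,\dots,A_{r_0}$, find a nonzero $e\in\{-1,0,1\}^m$ with at most $2\lambda$ nonzero entries and $\langle A_x,e\rangle\equiv0\pmod d$ for all $x\le r_0$.*

*Proof.* Let $\mu_r$ be the posterior of the secret given $Y_r$. By (ii), $\mu_{r_0}(s)<0.9$ with probability $1-o(1)$.

A fixed $s'\ne s$ gives the same residue as $s$ on a random row with probability at most $1/2$. By (i) and a union bound, $s$ can be recovered from $Y_{2m}$ with probability $1-o(1)$. Hence $\mu_{2m}(s)\ge0.9$ with probability $1-o(1)$.

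When $\mu_r(s)\ge0.9$, rounding marginals that have error at most $1/3$ returns $s$. The probability that some marginal is wrong, for some number of rows, is at most $2m^2/N=o(1)$.

Call a vector in $\{0,1\}^J$ *plausible* if it has at most $\lambda$ ones and gives the decoded residues on the first $r_0$ rows. The secret is plausible except with probability $O(m^{-4})$. Thus, with probability $1-o(1)$, there is $r\in[r_0,2m)$ such that rounding on $Y_{r+1}$ returns a plausible vector of $\mu_r$-mass below $0.9$.

The reduction proceeds as follows.

1. Draw $r$ uniformly from $[r_0,2m)$. Generate $s$ and $Y_r$, using the given first rows.
2. Add a fresh row, but generate its output from a uniform count in $\{0,\dots,|J|\}$.
3. Run rough inference on these data, round to obtain $\hat s$, and return $s-\hat s$, padded with zeros.

Let $G$ be the event that $\hat s$ is plausible and $\mu_r(\hat s)<0.9$. The guessed count equals the true one with conditional probability at least $1/(m+1)$. So $\mathbb P(G)=\Omega(m^{-2})$.

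Given $r$ and $Y_r$, the vectors $s$ and $\hat s$ are independent. Hence $s\ne\hat s$ with probability at least $0.1$ given $G$. Subtracting the $O(m^{-4})$ probability that $s$ is not plausible leaves $\Omega(m^{-2})$. The difference of two distinct plausible vectors is the required $e$. □

**Theorem 2.** *Under Assumption 1, every aggregation function that is not flat has a hard model with three plates and one aggregation node.*

*Proof.* We distinguish two cases.

*Case 1.* For some $C,b$, infinitely many $m\in M$ have $d=d_{C,b}(m)\notin\{2,3\}$. Keep these $m$, and put $\rho=1/2$.

*Case 2.* Otherwise, apply Lemma 1 with all $C,b$. Along $M$, it shows that $f_m$ is negligibly close to a 6-periodic function on every window at $p$. Fix $C=C_0$ and $b=a+2$. Keep infinitely many $m$ with the same value $d=d_{C,b}(m)\in\{2,3\}$, and choose a positive rational $\rho<6^{-8/\varepsilon}$.

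*The model.* The plates are $x$ (rows), $y$ (columns) and $z$ (replicates). There are six parvariables.

- $S(y)$ is hidden, and is true with probability $\rho$.
- $A(x,y)$ is observed. It is uniform on $\{-1,0,1\}$ if $d=3$, and on $\{0,1\}$ otherwise.
- $\mathsf{Sel}(y)$ is observed, and is true with probability $\sigma$.
- $\mathsf{Pad}(y,z)$ is observed, and is true with probability $\pi$.
- $B(x,y,z)$ is hidden. If $\mathsf{Sel}(y)$ holds, it indicates that $(A(x,y),S(y))$ is $(1,1)$ or $(-1,0)$. Otherwise it equals $\mathsf{Pad}(y,z)$.
- $O(x,z)$ is observed, and aggregates $B$ over $y$ with $f$.

Let $\beta$ be the probability that $(A,S)$ is $(1,1)$ or $(-1,0)$. Choose rational $\sigma,\pi\in(0,1)$ with $\sigma\beta+(1-\sigma)\pi=p$; any small $\sigma$ allows this.

Let $J$ be the set of selected columns. The count read by $O(x,z)$ is $t_x+w_z$, where $w_z=\sum_{y\notin J}\mathsf{Pad}(y,z)$ is known. So this is a counting model.

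*Decoding.* Except with probability $O(m^{-8})$, both $t_x$ and $|J|$ lie within $2\Lambda$ of their means. Consider the integers $w$ within $(C+2)\Lambda$ of $(1-\sigma)\pi m$. Given such a $J$, Stirling's formula shows that $w_z$ takes each of these values with probability at least $m^{-c}$, for a constant $c$.

Use $N=m^{\lceil c+2b+1\rceil}$ replicates. Except with exponentially small probability, each such $w$ occurs at least $m^{2b+1}/2$ times, and averaging the outputs estimates $f_m(t_x+w)$ to within $m^{-b}/2$.

Decode any $t$ within $2\Lambda$ of $\sigma\beta m$ that fits all the estimates to this accuracy. Then $|t-t_x|$ is zero or a period, so $t\equiv t_x\pmod d$. This proves (i).

*The reduction in Case 1.* Take an instance $H$ of setting (a). Its modulus is $d$, or a prime in $[m,2m]$ if $d=0$. Let $L=\lceil\log_2^2m\rceil$, and replace each entry by a uniform $L$-bit integer congruent to it. The binary digits form $r_0=\kappa L$ rows $A_x$, negligibly close to uniform. Any $e$ supplied by Lemma 2 solves $H$.

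The data $Y_{r_0}$ depend on $s$ through a list of counts with at most $(m+1)^{r_0}=2^{o(m)}$ values. With probability $1-o(1)$, the secret has at least $\sigma m/2$ uniform bits. This proves (ii), and (iii) holds with $\lambda=m$.

*The reduction in Case 2.* Put $\lambda=2\rho\sigma m$, which gives (iii). Take an instance of setting (b) with $\alpha=4\rho\sigma/\varepsilon$, and use its $r_0=\kappa$ rows directly. Note that $2\lambda\le\varepsilon\kappa$.

Each count $t_x+w_z$ is binomial with parameters $m,p$. So all counts lie in one sufficiently wide window with probability $1-o(1)$. Up to total variation $o(1)$, the data therefore depend on $s$ only through the residues $t_x\bmod6$.

With probability $1-o(1)$, the secret has at least $\lambda/4$ ones. Each such secret has prior probability at most $\rho^{\lambda/4}$. Any estimator thus succeeds with probability at most $6^\kappa\rho^{\lambda/4}+o(1)$, which is $o(1)$ by the choice of $\rho$. This proves (ii).

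In both cases all sizes are polynomially related. By Lemma 2, rough inference would solve SIS with probability $\Omega(m^{-2})$ for infinitely many $m$, contrary to Assumption 1. □

The functions used in practice are mostly monotone, and for them small moduli are unnecessary.

**Theorem 3.** *Suppose that, for all large $m$, the function $f_m$ is monotone and satisfies (1). Then there is a model with three plates and one aggregation node for which polynomial-time rough inference, on polynomially related sizes, gives a randomized polynomial-time algorithm for polynomial-factor SIVP in the worst case.*

*Proof.* Take $C=C_0+4$ and $b=a+2$. With $j$ as in (1), monotonicity gives $|f_m(j+\Delta)-f_m(j)|\ge m^{-a}$ for every $\Delta\in[1,4\Lambda]$. Thus there are no periods, and $d=0$ for all large $m$. Run the reduction of Case 1 with $m=\kappa^2$, and apply Fact 1. □

This covers the mean, majority, and every threshold at a rational proportion strictly between 0 and 1.

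## 4 The complexity of flat aggregation

The positive side is unconditional.

**Theorem 4.** *Every plate model whose aggregation functions are flat and steady is tractable.*

Removing the aggregation nodes is the easy step. To see the remaining difficulty, suppose we observe a noisy parity of hidden bits $R(x,y)$, $S(y,z)$ and $T(x,z)$. For any $x$, flipping all $R(x,\cdot)$ and $T(x,\cdot)$ preserves the likelihood, so the posterior has exponentially many modes. We show that local symmetries of this kind account for essentially all posterior uncertainty.

### 4.1 Seeds and moves

A *face* is a set with at most one individual from each plate. Its *type* is the set of plates it meets. A *cell* is a face of type $[k]$. A *box* has a nonempty finite set of individuals in each plate.

A *seed model* consists of finite sets $Q_I$ for $I\subseteq[k]$, and a function $F$ on $\Omega=\prod_IQ_I$. A *configuration* $s$ gives each face of type $I$ a *seed* in $Q_I$. For a cell $a$, let $s[a]\in\Omega$ list the seeds of its subfaces. The observation is the array $Y_s(a)=F(s[a])$. Seeds are independent and uniform.

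The first lemma is an almost sure elimination in the manner of [5, 6].

**Lemma 3.** *A model as in Theorem 4 has a finite list of seed models with the following property. For any sizes, one of them, found in polynomial time, computes each grounding from the seeds on its subfaces, and $F$ lists the observed groundings. Its law is within total variation $N^{O(1)}\nu(n)$ of that of $X$, with $\nu$ negligible. For existential aggregation, $\nu(n)=e^{-\Omega(n)}$.*

*Proof.* Process the parvariables in order. Generate each ordinary grounding from its parents and a new uniform component of the seed of its face.

Consider an aggregation node at a face $a$. Given the seeds on subfaces of $a$, its $m$ parents are independent, with a common probability $p$ from a finite set of rationals. If $p\in\{0,1\}$, their count is determined. Otherwise it leaves $W_m(p,C)$ with probability at most $2m^{-2C^2}$, for every $C$.

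Flatness and steadiness therefore give a rational $v\in[0,1]$, from a finite set, such that $\mathbb E|f_m(\text{count})-v|$ is negligible. We find $v$ by rounding $f_m(\lfloor pm\rfloor)$. For existential aggregation, $v=[p>0]$ and the expectation is exponentially small.

Replace the node by a coin of bias $v$, made from a new seed component. Couple the two models grounding by grounding, and sum the errors. □

An *$I$-move* is a permutation $\gamma$ of $\Omega$ with three properties:

- $F\circ\gamma=F$;
- coordinate $J$ of $\gamma(\omega)$ depends only on the coordinates $J'\subseteq J$ of $\omega$;
- coordinate $J$ is unchanged unless $J\supseteq I$.

The $I$-moves form a group. Applying a move at a face $T$ of type $I$ replaces $s[a]$ by $\gamma(s[a])$ for every cell $a\supseteq T$. This gives a well-defined configuration, and changes only seeds of faces containing $T$.

Let $\mathcal G$ be the group generated by all moves at all faces. It preserves $Y_s$ and acts separately on each $s[a]$. Thus it is a permutation group of polynomial degree with polynomially many generators. The Schreier–Sims algorithm samples from it, and computes its order and its pointwise stabilizers, in polynomial time [15].

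**Theorem 5.** *For every seed model, a randomized polynomial-time algorithm receives $Y_\xi$, with $\xi$ uniform, and outputs a member of the orbit $\mathcal G\xi$ with probability $1-N^{O(1)}e^{-\Omega(n)}$.*

*Proof of Theorem 4 from Theorem 5.* The posterior of $\xi$ is uniform on the set $\mathcal F$ of configurations with the given observation. This set is a union of orbits. Let $\hat s$ be the output of the algorithm.

Given the data and $\hat s$, the probability of success is $|\mathcal G\hat s\cap\mathcal F|/|\mathcal F|$. This also equals one minus the total variation distance between the posterior and the uniform law on $\mathcal G\hat s$. So we sample by applying a random element of $\mathcal G$ to $\hat s$.

We estimate the probability of the evidence by $|\mathcal G\hat s|$ divided by the number of configurations. The orbit size is $|\mathcal G|$ divided by the order of the stabilizer of all $\hat s[a]$. Markov's inequality bounds the relative error.

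Lemma 3 transfers both guarantees to the original model. For the second, note that laws $P,P'$ at total variation distance $\delta$ satisfy $\mathbb E_P|P'(Y)/P(Y)-1|\le2\delta$. □

The rest of this section proves Theorem 5.

### 4.2 Indistinguishable configurations

Fix an order on types that extends inclusion, and list faces by type. Given a move $\gamma_T$ at each face $T$, let $\Phi_\gamma$ be their composition, with the earliest face outermost. Moves at distinct faces of one type commute. The action of $\Phi_\gamma$ on a cell depends only on the moves at its subfaces.

For configurations on a box $B$, write $s\equiv s'$ if they give the same law of observations when extended by uniform seeds to infinitely many further individuals in each plate.

**Lemma 4.** *If $s\equiv s'$, then $s'=\Phi_\gamma(s)$ for some choice of moves $\gamma$.*

*Proof.* We construct a coupling, then an isomorphism, and then the moves.

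*Coupling.* Let $\xi$ be uniform on the infinite domains, and let $\xi'$ be a conditionally independent copy given $Y_\xi$. The events $\xi|_B=s$ and $\xi|_B=s'$ have equal posterior probabilities almost surely. Hence $(\xi|_B,\xi'|_B)=(s,s')$ with positive probability.

The array $(\xi[a],\xi'[a])$ is exchangeable in each plate separately. By the Aldous–Hoover theorem [16], it can be represented as a fixed measurable function of $(U_b)_{b\subseteq a}$, with independent uniform variables $U_b$ on faces. The seeds of a face $b$ are shared by two cells that meet exactly in $b$. They therefore depend only on the variables on subfaces of $b$.

For a nonempty face $a$, the seed $\xi(a)$ is independent of $(U_b)_{b\subsetneq a}$. To see this, let $h$ be a function of the seed with mean zero. For $x\in a$, let $g_x$ be a function of $(U_b)_{b\subseteq a\setminus\{x\}}$ bounded by 1. Apply Cauchy–Schwarz once for each individual, as for box norms [17]:
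$$\Big|\mathbb E\,h(\xi(a))\prod_{x\in a}g_x\Big|^{2^{|a|}}\le\mathbb E\prod_{a'}h(\xi(a'))=0.$$
Here $a'$ ranges over the $2^{|a|}$ faces obtained by duplicating each individual, and their seeds are independent. The products $\prod_xg_x$ span a dense subspace, which proves the claim. The same holds for $\xi'$.

*Isomorphism.* Let $B^+$ add one new individual to each plate of $B$. A *complex* $K$ has a finite set $K_a$ over each face $a$ of $B^+$, with compatible restriction maps to subfaces. Over faces of $B$ these sets are singletons. Each element over a cell is labeled by a value of $F$. Homomorphisms preserve faces, restrictions and labels.

Let $K^s_a$ consist of the configurations on $a$ that agree with $s$ on $a\cap B$, with labels given by $F$. A homomorphism $K\to K^s$ is then a choice of seeds for the elements outside $B$ that, together with $s$, produces all the labels.

Give every element of $K$ an independent uniform variable, and apply the representing functions. Condition on obtaining $(s,s')$ over $B$. Reveal the other elements in order of face size. By the claim, their first seeds are independent and uniform, and so are their second seeds. The two families produce the same values of $F$ almost surely. Therefore
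$$\hom(K,K^s)=\hom(K,K^{s'})\quad\text{for every }K.$$

We now use an argument of Lovász [18]. Every homomorphism is a quotient followed by an injection. By induction on $|K|$, the numbers of injective homomorphisms also agree. Take $K=K^s$. As $K^s$ and $K^{s'}$ have equal sizes, we obtain an isomorphism $\phi:K^s\to K^{s'}$.

*Moves.* Process the faces $T$ of $B$ in order. We maintain an isomorphism $\phi:K^s\to K^{s''}$, starting with $s''=s'$. It is the identity over every face $a$ for which $a\cap B$ has been processed.

Complete $T$ to a cell using the new individuals. Over this cell, $\phi$ is a bijection between two subsets of $\Omega$: the extensions of $s|_T$ and those of $s''|_T$. It preserves $F$, commutes with restrictions, and changes only seeds of faces containing $T$.

The two subsets are equal or disjoint. If they are disjoint, use $\phi^{-1}$ on the second. Extend by the identity elsewhere. Membership in either subset is determined by seeds on subfaces of $T$, so the result is a move $\gamma_T$.

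Apply $\gamma_T^{-1}$ at $T$, both to $s''$ and to the values of $\phi$. This makes $\phi$ the identity where $a\cap B=T$, and does not affect earlier faces. At the end $s''=s$, so $s'=\Phi_\gamma(s)$. □

### 4.3 Approximate recovery

An *$r$-box* has $r$ individuals in each plate. An *$r$-sample* draws $r$ individuals independently and uniformly from each plate. It is *proper* if it has no repetitions.

Suppose faces are to receive labels from a finite set $\Sigma$, and each $r$-box has a constraint on the labels of its faces. The *violation* of a labeling is the probability that an $r$-sample is improper or violates its constraint. A larger sample is *solvable* if it is proper and some labeling satisfies all the constraints inside it.

The next lemma is an algorithmic relative of nondeterministic testing for hypergraphs [19]. Its proof uses conditioning as in correlation rounding [20].

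**Lemma 5.** *For all $k,r,\Sigma$ and $\eta>0$, there are $\ell$ and a polynomial-time algorithm that finds a labeling with violation at most $\eta+\mathbb P(\text{an }\ell\text{-sample is not solvable})$.*

*Proof.* Draw an $\ell$-sample. If it is solvable, label it with the first solution of its box; otherwise use a default label everywhere. The resulting array of individuals and labels is exchangeable in the positions of each plate.

Let $R$ consist of the first $r$ positions in each plate, and $A_p$ of the next $p$. For a face $J$ of $R$, let $Z_J^p$ list the labels of faces in $J\cup A_p$ that contain $J$.

For $p'\ge p$, let $H_J(p,p')$ be the entropy of $Z_J^p$ given the individuals in $J\cup A_{p'}$ and the labels of all faces there that do not contain $J$. This is nonincreasing in $p'$, and bounded in terms of $p$.

Fix $\theta>0$. We claim that, for some $\ell$, every instance admits $0=p_{k+1}\le p_k\le\dots\le p_0\le\ell-2r$ with
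$$H_J(p_{j+1},p_j)-H_J(p_{j+1},p_0+r)\le\theta\quad\text{whenever }|J|=j.\tag{2}$$
Otherwise take counterexamples with $\ell\to\infty$, and a subsequence along which every $H_J(p,p')$ converges. Choose $p_k,\dots,p_0$ successively, so that each limit $H_J(p_{j+1},p_j)$ is within $\theta/2$ of its infimum over the second argument. Then (2) holds far along the subsequence, a contradiction.

Write $Z_J=Z_J^{p_{|J|+1}}$. Let $V_J$ consist of the individuals in $J\cup A_{p_0}$ and the variables $Z_{J'}$ for $J'\subsetneq J$. Then $H(Z_J\mid V_J)\le H_J(p_{j+1},p_j)$.

Reveal the individuals in $R\cup A_{p_0}$, and then the $Z_J$ in order of size. No label revealed before $Z_J$ belongs to a face containing $J$. By exchangeability, the positions $R\setminus J$ can be regarded as further positions of $A_{p_0+r}$. So the entropy of $Z_J$ given the past is at least $H_J(p_{j+1},p_0+r)$.

Consider the process that draws each $Z_J$ from its conditional law given $V_J$ alone. By (2) and the chain rule, the relative entropy of the true law with respect to this process is at most $(r+1)^k\theta$. For small $\theta$, Pinsker's inequality puts the two laws within total variation $\eta$.

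The conditional laws depend only on the type of $J$, so we can run this process on the whole domain. Draw the individuals in $A_{p_0}$ once. Then draw $Z_T$ for every face $T$ in order of size, and read the label of $T$ from $Z_T$. On each proper $r$-sample this is the process above. The expected violation is therefore at most the stated bound.

All the conditional laws are computed by enumerating $\ell$-samples. Each constraint involves boundedly many draws, so the method of conditional expectations makes the procedure deterministic. Try all choices of the $p_j$ and keep the best labeling. □

Let $\operatorname{dist}(s,s')$ be the fraction of cells with $s[a]\ne s'[a]$. Call $s$ *$(h,\delta)$-regular* if its restriction to an $h$-sample is within total variation $\delta$ of a uniform configuration with the same seed at $\emptyset$. An improper sample counts as a separate outcome.

**Lemma 6.** *For each seed model and $\eta>0$, there are $h$, $\delta\in(0,\eta]$ and a polynomial-time procedure that takes an array $\hat Y$ and a proposed configuration $\hat s$. Suppose $s$ is $(h,\delta)$-regular and $\hat Y$ differs from $Y_s$ on at most a $\delta$ fraction of cells. Then:*

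*(i) the output is within distance $\eta$ of $\mathcal Gs$;*

*(ii) if $\operatorname{dist}(\hat s,s)\le\delta$, the output is $\hat s$.*

*Proof.* With no plates, keep $\hat s$ if it fits the observation, and otherwise choose any seed that does. Assume now that $k\ge1$.

Apply Lemma 5 to constraints on cells, with moves as labels and error $\eta/2$. Call the resulting sample size $r$. It has the following property.

(∗) If an $r$-sample is proper and has $s'\equiv s$ with probability at least $1-\eta/2$, then $s'$ is within distance $\eta$ of $\mathcal Gs$.

Indeed, impose $\Phi_\gamma(s)[a]=s'[a]$ at each cell. By Lemma 4, each such sample is solvable.

Apply Lemma 5 again, to constraints on $r$-boxes, with seeds as labels and error $\eta/8$. Call the resulting sample size $\ell$.

An $r$-box has finitely many classes under $\equiv$. Distinct classes already give different laws when some finite group of individuals is added, and disjoint groups give independent trials. So, for large $h\ge\ell$, the class can be decoded from the observations on a surrounding $h$-box, with arbitrarily small error under uniform extension.

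For each $r$-box, run this decoder on $\hat Y$ over all proper $h$-samples that begin with it, and take a plurality vote. Let $\beta$ be the probability that an $r$-sample is improper or is assigned a class other than that of $s$. A wrong plurality requires at least half the votes to be wrong. Irregularity and errors in $\hat Y$ add at most $(1+h^k)\delta$ to the decoder's error. Thus $\beta$ is as small as we wish, by taking $h$ large and then $\delta$ small.

Constrain each $r$-box to lie in its assigned class. The configuration $s$ solves an $\ell$-sample except with probability at most $\delta+\ell^{rk}\beta$, which we make at most $\eta/8$. Lemma 5 then finds a configuration with violation at most $\eta/4$.

Return $\hat s$ if its violation is at most $\eta/4$, and otherwise return the configuration just found. Since $\beta\le\eta/4$, property (∗) gives (i). If $\operatorname{dist}(\hat s,s)\le\delta$, the violation of $\hat s$ is at most $\beta+r^k\delta$. We make this at most $\eta/4$, which gives (ii). □

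### 4.4 Exact recovery

We remove the remaining errors one type at a time. The scheme resembles local correction in high-dimensional expanders [21].

The *link* at a face $T$ of type $I$ is a seed model on the plates outside $I$. Its seed at a face $b$ lists $s(T'\cup b)$ for all $T'\subseteq T$. Its observation at a cell $b$ consists of $F(s[T\cup b])$ and the seeds of all subfaces of $T\cup b$ that do not contain $T$.

A move of the link preserves these extra observations. It is therefore a move of the original model, at a face containing $T$. Write $\operatorname{dist}_T$ for the distance over the cells that contain $T$.

*Proof of Theorem 5.* List the types in order as $I_1=\emptyset,\dots,I_{2^k}=[k]$. Start with any configuration $\hat s$. After stage $t$ we maintain the following invariant: for some $s\in\mathcal G\xi$,
$$\operatorname{dist}_T(\hat s,s)\le\epsilon_t\quad\text{for all faces $T$ of types }I_1,\dots,I_t.$$
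With $\epsilon_{2^k}=1/2$, the final invariant says $\hat s=s$.

Choose the other constants backwards. Given $\epsilon_t$, take $h,\delta$ from Lemma 6 for links of type $I_t$, with $\eta=\epsilon_t/2$. Then choose $\epsilon_{t-1}>0$ with
$$k\epsilon_{t-1}\le\delta,\qquad \epsilon_{t-1}(1+1/\delta)\le\epsilon_t.$$

Stage $t$ first applies a uniform $g\in\mathcal G$ to $\hat s$. In the analysis, apply it also to $s$. All distances are preserved. Now $s$ is uniform on $\mathcal G\xi$, and hence uniform among all configurations.

Consequently all links of $s$ of type $I_t$ are $(h,\delta)$-regular, except with probability $N^{O(1)}e^{-\Omega(n)}$. To check this, fix the empty-face seed of a link, and group its other seeds by their last individual. The group of $x\in D_i$ changes the frequency of a pattern by at most $h/|D_i|$. The squares of these bounds sum to at most $kh^2/n$, and improper samples have probability $O(1/n)$. McDiarmid's inequality and a union bound give the claim.

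For each face $T$ of type $I_t$, the stage runs Lemma 6 in the link. It takes both the proposal and the extra observations from $\hat s$. The extra observations are wrong on a fraction of cells at most
$$\sum_{x\in T}\operatorname{dist}_{T\setminus\{x\}}(\hat s,s)\le k\epsilon_{t-1}\le\delta.$$
The stage copies into $\hat s$ the output seeds of the faces that contain $T$. Different faces $T$ update disjoint sets of seeds.

Call $T$ *bad* if $\operatorname{dist}_T(\hat s,s)>\delta$ before this update. If $T$ is not bad, nothing changes on its cells. If $T$ is bad, the output is within $\eta$ of $g_Ts$, for some $g_T\in\mathcal G$ that acts only on cells containing $T$. Apply all these $g_T$ to $s$. Every face of type $I_t$ now has distance at most $\eta+\delta\le\epsilon_t$.

It remains to consider a face $T'$ of an earlier type. Let $T''$ be its part in the plates $I_t$. The type of $T''$ is a proper subset of $I_t$, so it is also earlier. In a uniform cell containing $T'$, the face of type $I_t$ is uniform among those containing $T''$. By Markov's inequality and the old invariant at $T''$, this face is bad with probability at most $\epsilon_{t-1}/\delta$. The new distance at $T'$ is thus at most $\epsilon_{t-1}(1+1/\delta)\le\epsilon_t$. □

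## 5 Enhanced plate models

The existential quantifier is flat, so enhanced plate models are tractable on polynomially related sizes. We can say exactly how far this extends. A plate of logarithmic size creates events of inverse-polynomial probability, and with these a quantifier can count.

**Theorem 6.** *(a) Every enhanced plate model has constants $C,c>0$ such that full inference with error $e^{-cn}$ takes polynomial time whenever $N\ge2$ and $n\ge C\log N$.*

*(b) For every constant $K$, there is an enhanced plate model with four plates such that polynomial-time rough inference on sizes $n\ge K\log N$ gives a randomized polynomial-time algorithm for polynomial-factor SIVP in the worst case.*

*Proof.* For (a), the errors in Lemma 3 and Theorem 5 are both $N^{O(1)}e^{-\Omega(n)}$. Repeat the proof of Theorem 4 and take $C$ large.

For (b), let $S(y)$ be a hidden fair coin and $A(x,y)$ an observed one. Let $R(x,y,z,u)$ be a hidden coin with rational bias $\gamma<1$. Observe
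$$O(x,z)=\exists y\,\big(A(x,y)\wedge S(y)\wedge\forall u\,R(x,y,z,u)\big).$$
Give the plates $y$, $z$ and $u$ the sizes $m$, $N=m^3$ and $\lceil\ln m/\ln(1/\gamma)\rceil$. For $\gamma$ close to 1, the last size is at least $K\log N$.

The universal condition holds with a probability $q\in(\gamma/m,1/m]$. Given $A$ and $S$, the outputs are independent, and
$$\mathbb P(O(x,z)=1\mid A,S)=1-(1-q)^{t_x},\qquad t_x=\sum_yA(x,y)S(y).$$
For consecutive values of $t_x$ these probabilities differ by at least $\gamma/(4m)$. So the $m^3$ replicates determine $t_x$, except with exponentially small probability.

This is a counting model in which $J$ contains all columns, and it satisfies condition (i) of Lemma 2 with $d=0$. The reduction in Case 1 of Theorem 2 applies with $m=\kappa^2$, and Fact 1 finishes the proof. □

## 6 Conclusion

On its own complete data, a plate model can be as hard as worst-case lattice problems, and a single mean or majority node suffices. Under Assumption 1, flatness is the exact criterion for tractability among aggregation functions with finitely many rational values. Every enhanced plate model admits polynomial-time inference when $n/\log N\to\infty$. If SIVP is hard, no constant lower bound on this ratio suffices for all of them.

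Some questions remain. We have not classified functions that are flat but not steady, such as $f_m(j)=1/m$; these behave like parameters that vary with the domain size. The algorithm of Theorem 5 obtains its constants by compactness, and its exponent depends on the model, so a practical version would need further ideas. It would also be useful to know how sparse the observations can become before the positive results fail.
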